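# Nonexpansive online drift estimation for Ornstein–Uhlenbeck processes with jumps: a sharp trade-off between heavy and light tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online estimation of the drift of a scalar Ornstein–Uhlenbeck process driven by a Brownian motion and a compound Poisson process. The estimators keep only their current value and update it by a nonexpansive map, which may depend arbitrarily on time and on the last unit of data. Stochastic gradient descent in continuous time is an example. When the jumps have tail index $\alpha\in(0,2)$, maximum likelihood converges at rate $t^{-1/\alpha}$. We prove the following for every estimator in our class and Lebesgue almost every drift. If the estimator converges almost surely at some polynomial rate once the jumps are thinned so as to have all moments, then its almost sure rate exponent under the original jumps is at most $2/(2+\alpha)$. The bound is sharp. An estimator in the class that does not use $\alpha$ attains, up to logarithms, the rate $t^{-2/(2+\alpha)}$ under heavy tails and $t^{-1/2}$ under light tails.

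**Keywords:** SGDCT, online estimation, jump-diffusion, heavy tails, lower bound, adaptation, memory.

## 1. Introduction

An online estimator is cheap to run because it forgets the data. When all observations are about equally informative, little is lost, since the clock tells the estimator how precise it is. Large jumps change this. They deliver information in rare bursts, and an estimator that stores only its current value has no record of the last burst. In this paper, we compute the resulting loss in the rate of convergence. One observes continuously the process

$$dX_t=-\theta X_t\,dt+dB_t+dL_t,\qquad X_0=x_0. \tag{1.1}$$

Here, $\theta>0$ is unknown, $B$ is a standard Brownian motion, and $L$ is an independent compound Poisson process. We write $X^c_t=X_t-\sum_{s\le t}\Delta X_s$.

Bhudisaksang and Cartea (2021) study stochastic gradient descent in continuous time (SGDCT) for jump-diffusions whose jumps have moments of all orders. Their first example is (1.1) with centred Gaussian jumps. In that example, their jump-filtered estimator is

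$$d\hat\theta_t=-H(t,X_t)\,\big(dX^c_t+\hat\theta_tX_t\,dt\big) \tag{1.2}$$

with gain $H(t,x)=\beta_tx$, where $\beta_t$ is the learning rate. They stress that $(X,\hat\theta)$ is Markov, as adaptive control requires. It is natural to ask how much a better update rule can achieve when the moment assumption may fail and no state variable is added.

We allow every recursion that acts over each unit of time as a nonexpansive map of the current estimate. Let the Lévy measure $\nu$ have tail index $\alpha\in(0,2)$, and let $\nu_0\le\nu$ have all moments. For instance, $\nu_0$ may be $\nu$ truncated at an arbitrarily high level. Suppose that an estimator converges almost surely at rate $t^{-\gamma}$ under $\nu$ and at rate $t^{-\gamma_0}$ under $\nu_0$, for a set of $\theta$ of positive measure. Theorem 2.10 shows that

$$\gamma_0>0\quad\Longrightarrow\quad\gamma\le\gamma_\alpha:=\frac{2}{2+\alpha}. \tag{1.3}$$

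Note that $1/2<\gamma_\alpha<1/\alpha$. Section 3 supplies matching estimators, and Table 1 collects the results.

| Estimator | Exponent under $\nu$ | Exponent under $\nu_0$ |
|---|---|---|
| Filtered SGDCT, $\beta$ nonincreasing, $\int\beta=\infty$ | at most $1/2$ | at most $1/2$ |
| Best in the class, subject to $\gamma_0>0$ | $2/(2+\alpha)$ | $1/2$ |
| Best in the class under $\nu$ alone | $1/\alpha$ | $0$ |
| Maximum likelihood (one extra state variable) | $1/\alpha$ | $1/2$ |

*Table 1. Almost sure rate exponents in model (1.1), for almost every $\theta$.*

The exponent has a heuristic explanation. Under $\nu$, a jump large enough to locate $\theta$ within $\delta$ arrives once every $\delta^{-\alpha}$ units of time. In between, steps of size $s$ accumulate like a random walk, so accuracy $\delta$ requires $s\,\delta^{-\alpha/2}\lesssim\delta$. Under $\nu_0$ the large jumps never come, and the ordinary steps must not be summable. This requires $s\gtrsim1/t$, whence $\delta^{1+\alpha/2}\gtrsim1/t$.

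The proof must deal with arbitrary nonlinear updates, with steps that cancel each other, and with rare large steps. We first show that fast convergence under $\nu$ forces the steps, apart from rare ones, to be a telescoping term plus a summable remainder. We transfer this decomposition to $\nu_0$, one unit of time at a time. A coupling then shows that, under $\nu_0$, the estimator responds too weakly to a change in $\theta$ to converge at a polynomial rate.

There is a substantial literature on offline estimation for (1.1). Mai (2014) proves efficiency of the maximum likelihood estimator (MLE) for square integrable jumps, and Gloter et al. (2018) treat jump filtering for general drifts. The closest offline result is that of Gushchin et al. (2020). For regularly varying jumps of index $\alpha<2$, they prove local asymptotic mixed normality and efficiency of the MLE, with rate exponent $1/\alpha$.

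On the online side, SGDCT is due to Sirignano and Spiliopoulos (2017). Its fluctuations in diffusion models are studied by Sirignano and Spiliopoulos (2020) and Bourguin et al. (2026). Kouritzin and Sadeghi (2015), Wang et al. (2021) and Blanchet et al. (2024) analyse specific stochastic approximation schemes with heavy-tailed data. In those works, heavy tails slow down convergence.

Lower bounds on adaptation, such as those of Brown and Low (1996) and Carmon and Hinder (2024), express a lack of information. The bound (1.3) has a different origin, because the MLE adapts without loss in the exponent. Lower bounds on memory usually count bits or states; see Sharan et al. (2019) and the survey of Berg et al. (2023). Here the state is a real number and the restriction is on the stability of the update. To our knowledge, the trade-off (1.3) is new.

Section 2 states the conditions and proves the lower bound. Section 3 constructs estimators that attain it, and Section 4 concludes. Auxiliary proofs are in Appendix A.

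## 2. Lower bound for online recursive estimators

### 2.1. Conditions and the class of estimators

The following two conditions hold throughout the paper.

**Condition 2.1. Heavy tails.** The Lévy measure $\nu$ is finite. There are $\alpha\in(0,2)$ and $c_1,c_2>0$ such that
$$c_1y^{-\alpha}\le\nu(|z|>y)\le c_2y^{-\alpha}\qquad\text{for all }y\ge1.$$

**Condition 2.2. Light tails.** The Lévy measure $\nu_0$ satisfies $\nu_0\le\nu$ and $\int|z|^p\,\nu_0(dz)<\infty$ for all $p>0$.

Examples are $\nu_0=0$, $\nu_0=\mathbf 1_{\{|z|\le R\}}\nu$ and $\nu_0=e^{-|z|/R}\nu$. We denote the law of (1.1) by $P_\theta$ when $L$ has Lévy measure $\nu$, and by $P^0_\theta$ when it has Lévy measure $\nu_0$. The filtration of $X$ is $(\mathcal F_t)$. We call $\omega_k=(X_{k+s})_{0\le s\le1}$ the $k$-th *batch*.

**Definition 2.3.** A *nonexpansive online estimator* is a sequence
$$\hat\theta_{k+1}=U_k(\hat\theta_k,\omega_k),\qquad k=0,1,\dots,$$
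where $\hat\theta_0$ is a constant and the $U_k$ are real Borel functions with $|U_k(u,\omega)-U_k(u',\omega)|\le|u-u'|$.

No regularity in $k$ or $\omega$ is assumed, and the maps may be designed with knowledge of both $\nu$ and $\nu_0$. The length of a batch is immaterial, as long as it is fixed, because (1.1) can be rescaled.

The class contains (1.2) for every continuous gain with $xH(t,x)\ge0$. Indeed, $\hat\theta_{k+1}$ is then affine in $\hat\theta_k$, with slope $\exp(-\int_k^{k+1}H(t,X_t)X_t\,dt)\le1$. The intercept is a Borel function of $\omega_k$ by pathwise stochastic integration (Karandikar, 1995). The same holds for the unfiltered SGDCT, which uses $dX$ in place of $dX^c$. The class also contains proximal steps for arbitrary convex losses, projections onto intervals computed from the batch, and compositions of all these maps.

**Definition 2.4.** The *rate exponent* under heavy tails is
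$$\Gamma(\theta)=\sup\big\{\gamma>0:\ k^\gamma|\hat\theta_k-\theta|\to0\ \ P_\theta\text{-almost surely}\big\},$$
with $\sup\emptyset=0$. The exponent $\Gamma_0(\theta)$ is defined in the same way with $P^0_\theta$.

We work with the *steps* $g_k(u,\omega)=u-U_k(u,\omega)$. Nonexpansiveness is equivalent to
$$0\le g_k(u',\omega)-g_k(u,\omega)\le2(u'-u)\qquad\text{for }u\le u'. \tag{2.1}$$

In the rest of this section, parameters lie in a compact interval $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$. Constants $c,C$ may change from line to line and are uniform over $\Theta$. For a large integer $M$, we put
$$m=m_M=\lceil(\log M)^2\rceil,\qquad \rho_M=e^{\theta_-m/2}.$$
A quantity is *negligible* if it is $O(M^{-p})$ for every $p$, uniformly in the parameters and time indices involved.

### 2.2. Comparison of the laws of the process

We use the following form of Girsanov's theorem; see Proposition 2.1 in Gushchin et al. (2020). For a fixed Lévy measure, the laws of $X$ on $[0,T]$ under $\theta$ and $\theta'$ are equivalent. The density of the second with respect to the first is
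$$\exp\Big(-(\theta'-\theta)\int_0^TX_t\,dB^\theta_t-\frac{(\theta'-\theta)^2}{2}\int_0^TX_t^2\,dt\Big), \tag{2.2}$$
where $B_t^\theta=X^c_t-x_0+\theta\int_0^tX_s\,ds$ is the driving Brownian motion under $\theta$.

**Lemma 2.5. Moments and coupling.** Let $X_k^*=\sup_{k\le t\le k+1}|X_t|$.

(i) If $0<a<\min(\alpha,1)$, then $\sup_{k,\theta}E_\theta[(X_k^*)^a]<\infty$. For every $p>0$, $\sup_{k,\theta}E^0_\theta[(X_k^*)^p]<\infty$.

(ii) The laws of $T^{-2/\alpha}\int_0^TX_t^2\,dt$ under $P_\theta$, for $T\ge1$ and $\theta\in\Theta$, form a tight family.

(iii) For either Lévy measure, copies of $X$ started at $x$ and $x'$ can be coupled so that they agree from time $t\ge1$ onwards, except with probability at most $C|x-x'|e^{-\theta_-t}$.

The proof is in Appendix A.1.

By (i), the probability that $|X_j|>\rho_M$ is negligible, uniformly in $j$. Hence (iii) gives, for either Lévy measure,
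$$\big\|\operatorname{Law}(X_m\mid X_0=x)-\operatorname{Law}(X_{j+m})\big\|_{TV}\ \text{ is negligible for }|x|\le\rho_M,\ j\ge0. \tag{2.3}$$

**Lemma 2.6. Indistinguishable parameters.**

(i) For $T\ge1$, the total variation distance between $P_\theta$ and $P_{\theta'}$ on $[0,T]$ tends to zero as $|\theta-\theta'|T^{1/\alpha}\to0$. The same holds for $P^0_\theta$ and $P^0_{\theta'}$ as $|\theta-\theta'|T^{1/2}\to0$.

(ii) Let $0<b<\alpha\gamma$. The total variation distance between the laws of $(X_t)_{l\le t\le l+M^b}$ under $P_\theta$ and $P_{\theta'}$ tends to zero as $M\to\infty$, uniformly over integers $l\ge M$ and $|\theta-\theta'|\le M^{-\gamma}$.

**Proof.** In (i), Lemma 2.5 gives $(\theta-\theta')^2\int_0^TX_t^2\,dt\to0$ in probability. This is the quadratic variation of the stochastic integral in (2.2), so that integral also tends to zero in probability. Thus the density $Z$ in (2.2) tends to one in probability, and the distance $E(1-Z)^+$ tends to zero.

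For (ii), by (2.3) with $x=x_0$, we may replace $l$ by $m$ at negligible cost. Now apply (i) with $T=m+M^b$. ∎

Over a long window, the data reveal which Lévy measure is in force. The next lemma shows that a single batch produced under $\nu_0$ could also have been produced under $\nu$.

**Lemma 2.7. Transfer from heavy to light tails.** Fix $q>1$ and $\eta>0$. Let $k\ge M$, and let $\vartheta,v\in\Theta$ satisfy $|\vartheta-v|\le M^{-\eta}$. For every bounded Borel function $y\ge0$,
$$E^0_\vartheta[y(\omega_k)]\le C_q\big(E_v[y(\omega_k)^q]\big)^{1/q}+\epsilon_M\|y\|_\infty,$$
where $\epsilon_M$ is negligible and does not depend on $y$.

The proof is in Appendix A.2.

Our last auxiliary lemma turns a bound that holds with fixed probability into a moment bound.

**Lemma 2.8.** Let $M\le l<l'\le2M$ be integers, and let $y_k$ be Borel functions with $|y_k|\le1$. Suppose that
$$P_\theta\Big(\Big|\sum_{k=i}^{j-1}y_k(\omega_k)\Big|\le1\ \text{ for all }l\le i<j\le l'\Big)\ge\frac23.$$
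Then, for $M$ large, $E_\theta\big[\big(\sum_{k=l}^{l'-1}y_k(\omega_k)\big)^2\big]\le Cm^2$.

The proof is in Appendix A.3.

### 2.3. Decomposition of the steps

In this subsection, we show that an estimator that is faster than $t^{-\gamma_\alpha}$ under $\nu$ hardly moves. Fix
$$\gamma_\alpha<\gamma<\min(1,1/\alpha). \tag{2.4}$$
The first inequality is equivalent to $2(1-\gamma)<\alpha\gamma$. We can therefore choose $b$ and define $\kappa$ by
$$2(1-\gamma)<b<\alpha\gamma,\qquad\kappa=\tfrac12(\gamma+b/2-1)\in(0,1/4).$$
Put $\delta=\delta_M=M^{-\gamma}$. For $M\le k<2M$, let $\bar g_k$ be $g_k$ clipped to $[-2\delta,2\delta]$. We say that $\theta\in\Theta$ is *$M$-good* if
$$P_\theta\big(|\hat\theta_k-\theta|\le\delta\ \text{ for all }M\le k\le2M\big)\ge0.9.$$

**Proposition 2.9. Decomposition of the steps.** Let $M$ be large, and suppose that $u-\delta$ and $u+\delta$ are both $M$-good. Then
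$$\sum_{k=M}^{2M-1}\Big[P_{u+\delta}\big(g_k(u,\omega_k)>2\delta\big)+P_{u-\delta}\big(g_k(u,\omega_k)<-2\delta\big)\Big]\le Cm. \tag{2.5}$$
Moreover, there are Borel functions $\psi_M,\dots,\psi_{2M}$, bounded by $2M$ and with $\psi_M=\psi_{2M}=0$, such that
$$\bar g_k(u,\omega_k)=\psi_k(X_k)-\psi_{k+1}(X_{k+1})+\xi_k,\qquad\sum_{k=M}^{2M-1}\big(E_u[\xi_k^2]\big)^{1/2}\le M^{-\kappa}. \tag{2.6}$$

The identity in (2.6) defines $\xi_k$ as a function of $\omega_k$, so it can be used under any law.

**Proof.** With $P_{u+\delta}$-probability at least $0.9$, the estimates $\hat\theta_M,\dots,\hat\theta_{2M}$ lie in $[u,u+2\delta]$. On that event, the monotonicity in (2.1) gives
$$\sum_{k=i}^{j-1}g_k(u,\omega_k)\le\sum_{k=i}^{j-1}g_k(\hat\theta_k,\omega_k)=\hat\theta_i-\hat\theta_j\le2\delta\qquad\text{for all }M\le i<j\le2M.$$
In the same way, with $P_{u-\delta}$-probability at least $0.9$, all the sums on the left are at least $-2\delta$.

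Take $j=i+1$. The indicators of the events $\{g_k(u,\omega_k)>2\delta\}$ all vanish with $P_{u+\delta}$-probability at least $0.9$. Lemma 2.8 then bounds the mean of their sum by $Cm$. The other half of (2.5) is symmetric.

Next, split $[M,2M)$ into at most $CM^{1-b}$ integer windows $[l,l')$ of length at most $M^b$. Consider one window. By Lemma 2.6(ii), the two one-sided bounds hold together inside it with $P_u$-probability at least $0.8-o(1)\ge2/3$. On that event $\bar g_k(u,\omega_k)=g_k(u,\omega_k)$ throughout the window. Lemma 2.8, with $y_k=\bar g_k(u,\cdot)/(2\delta)$, gives
$$E_u[S^2]\le C\delta^2m^2,\qquad\text{where }S=\sum_{k=l}^{l'-1}\bar g_k(u,\omega_k).$$

We now use the martingale decomposition of Gordin (1969) on the window. Set $\psi_l=\psi_{l'}=0$ and
$$\psi_k(x)=E_u\Big[\sum_{j=k}^{l'-1}\bar g_j(u,\omega_j)\,\Big|\,X_k=x\Big],\qquad l<k<l'.$$
By the Markov property, $\xi_l=E_u[S\mid\mathcal F_{l+1}]$, and $\xi_k=E_u[S\mid\mathcal F_{k+1}]-E_u[S\mid\mathcal F_k]$ for $l<k<l'$. These variables are orthogonal, so $\sum_{k=l}^{l'-1}E_u[\xi_k^2]=E_u[S^2]$. Sum over the windows and apply the Cauchy–Schwarz inequality to obtain
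$$\sum_{k=M}^{2M-1}\big(E_u[\xi_k^2]\big)^{1/2}\le M^{1/2}\big(CM^{1-b}\delta^2m^2\big)^{1/2}\le CmM^{-2\kappa}\le M^{-\kappa}.\qquad∎$$

### 2.4. The trade-off between the two rates

**Theorem 2.10. Lower bound.** Assume Conditions 2.1 and 2.2, and let $\hat\theta$ be a nonexpansive online estimator. For Lebesgue almost every $\theta>0$, we have $\Gamma(\theta)\le1/\alpha$, $\Gamma_0(\theta)\le1/2$, and
$$\Gamma_0(\theta)>0\quad\Longrightarrow\quad\Gamma(\theta)\le\frac2{2+\alpha}. \tag{2.7}$$

**Proof.** For $\gamma>0$ and an integer $n_0$, let
$$\mathcal G(\gamma,n_0)=\big\{\theta\in\Theta:\ P_\theta\big(|\hat\theta_k-\theta|\le k^{-\gamma}\text{ for all }k\ge n_0\big)\ge0.9\big\},$$
and define $\mathcal G_0(\gamma,n_0)$ in the same way with $P^0_\theta$. These sets are Borel, because $X$ is a measurable function of $(\theta,B,L)$. If $\theta\in\Theta$ and $\Gamma(\theta)>\gamma$, then $\theta\in\mathcal G(\gamma,n_0)$ for all large $n_0$. The same is true for $\Gamma_0$ and $\mathcal G_0$.

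The first two bounds follow from the usual two-point argument. Suppose that $\gamma>1/\alpha$ and that $\mathcal G(\gamma,n_0)$ contains points $\theta\ne\theta'$ at an arbitrarily small distance $\varepsilon$. Take $k=\lceil(3/\varepsilon)^{1/\gamma}\rceil$. The event $\{|\hat\theta_k-\theta|\le\varepsilon/3\}$ has probability at least $0.9$ under $P_\theta$ and at most $0.1$ under $P_{\theta'}$. Since $\varepsilon k^{1/\alpha}\to0$, this contradicts Lemma 2.6(i). Thus $\mathcal G(\gamma,n_0)$ is finite, and $\Gamma\le1/\alpha$ outside a countable set. The proof that $\Gamma_0\le1/2$ is the same.

Now suppose that (2.7) fails on a set that is not null. By countable additivity, there are $\Theta$, $n_0$, a number $\gamma$ as in (2.4), and $\gamma_0\in(0,1/2)$ such that
$$\mathcal G=\mathcal G(\gamma,n_0)\cap\mathcal G_0(\gamma_0,n_0)$$
has positive measure. Let $\theta_0\in\mathcal G$ be a Lebesgue density point of $\mathcal G$. We reach a contradiction in three steps.

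*Step 1. The steps under light tails.* Let $M$ be a large power of two and put $r_M=M^{-\gamma_0}$, so that $\delta_M=o(r_M)$. The part of $[\theta_0-41r_M,\theta_0+41r_M]$ outside $\mathcal G$ has measure $o(r_M)$. Hence there are points
$$u_M^-\in[\theta_0-40r_M,\theta_0-30r_M],\qquad u_M^+\in[\theta_0+30r_M,\theta_0+40r_M]$$
such that $u_M^-\pm\delta_M$ and $u_M^+\pm\delta_M$ all belong to $\mathcal G$. These four points are $M$-good.

Apply Proposition 2.9 at $u_M^\pm$ to obtain $\psi_k^\pm$ and $\xi_k^\pm$. The functions $\psi_k^\pm$ vanish at powers of two, so they are consistently defined for all large $k$. For $M\le k<2M$, define
$$D_k=\bar g_k(u_M^+,\omega_k)-\bar g_k(u_M^-,\omega_k)\ge0,$$
$$R_k=\{g_k(u_M^+,\omega_k)>2\delta_M\}\cup\{g_k(u_M^-,\omega_k)<-2\delta_M\}.$$
Outside $R_k$, monotonicity shows that every $u\in[u_M^-,u_M^+]$ satisfies
$$|g_k(u,\omega_k)|\le2\delta_M,\qquad\big|g_k(u,\omega_k)-\psi_k^-(X_k)+\psi_{k+1}^-(X_{k+1})\big|\le|\xi_k^-|+D_k. \tag{2.8}$$

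Let $|\vartheta-\theta_0|\le20r_M$. All the parameters just introduced are within $61r_M\le M^{-\gamma_0/2}$ of $\vartheta$, so Lemma 2.7 applies. Summed over $[M,2M)$, the terms $\psi^\pm$ cancel, and $\sum D_k=\sum(\xi_k^+-\xi_k^-)$. Also $|\xi_k^\pm|\le6M$. Therefore (2.6) and Lemma 2.7 with $q=2$ give
$$\sum_{k=M}^{2M-1}E^0_\vartheta\big[|\xi_k^-|+D_k\big]\le CM^{-\kappa}. \tag{2.9}$$

Put $\eta=\gamma_0\kappa/3$, and choose $q>1$ with $1-1/q<\eta$. For $M$ nonnegative numbers $p_k$, we have $\sum p_k^{1/q}\le M^{1-1/q}(\sum p_k)^{1/q}$. Therefore (2.5) and Lemma 2.7 give
$$\sum_{k=M}^{2M-1}P^0_\vartheta(R_k)\le CM^\eta. \tag{2.10}$$

*Step 2. A statistic that must respond to the parameter.* Let $\varepsilon\downarrow0$ along values with $\theta_0+\varepsilon\in\mathcal G$. Let $N$ be the least power of two with $r_N\le\varepsilon/10$, and let $n$ be the greatest power of two with $n\le1/\varepsilon$. Then $n<N$ and
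$$n\asymp\varepsilon^{-1}\asymp N^{\gamma_0},\qquad\varepsilon\le20r_M\quad\text{for all }M\le N. \tag{2.11}$$

For $M\le k<2M$, let $\Pi_k$ be the projection onto $[u_M^-,u_M^+]$. Define
$$\tilde\theta_n=\hat\theta_n,\qquad\tilde\theta_{k+1}=\tilde\theta_k-g_k(\Pi_k\tilde\theta_k,\omega_k),\quad n\le k<N.$$
The steps $g_k(\Pi_k\,\cdot,\omega)$ still satisfy (2.1), so this recursion is nonexpansive. Outside $R_k$, they obey (2.8) wherever $\tilde\theta_k$ lies.

Let $\vartheta$ be $\theta_0$ or $\theta_0+\varepsilon$. With $P_\vartheta^0$-probability at least $0.9$, we have $|\hat\theta_k-\vartheta|\le k^{-\gamma_0}$ for all $k\ge n$. On that event, $|\hat\theta_k-\theta_0|\le21r_M$ on each dyadic block up to $N$, so no projection is active. Thus $\tilde\theta_N=\hat\theta_N$, and this value is within $\varepsilon/10$ of $\vartheta$. Consequently, the statistic
$$\Phi=\min\{\varepsilon,(\tilde\theta_N-\theta_0)^+\}$$
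satisfies
$$E^0_{\theta_0+\varepsilon}[\Phi]-E^0_{\theta_0}[\Phi]\ge0.81\varepsilon-0.2\varepsilon>\varepsilon/2. \tag{2.12}$$

Differentiate the density (2.2) in the parameter and use Fubini's theorem, which Lemma 2.5(i) justifies. This gives
$$E^0_{\theta_0+\varepsilon}[\Phi]-E^0_{\theta_0}[\Phi]=\int_{\theta_0}^{\theta_0+\varepsilon}\sum_{k=0}^{N-1}E^0_\vartheta[\Phi\zeta_k]\,d\vartheta,\qquad\zeta_k=-\int_k^{k+1}X_t\,dB^\vartheta_t. \tag{2.13}$$
It remains to show that the integrand tends to zero uniformly in $\vartheta$, which contradicts (2.12).

*Step 3. The response is too small.* Fix $\vartheta\in[\theta_0,\theta_0+\varepsilon]$. In this step $m=m_N$, and negligible refers to $N$. Under $P^0_\vartheta$, the $\zeta_k$ are martingale differences. Their moments of every order are uniformly bounded, by Lemma 2.5(i) and the Burkholder–Davis–Gundy inequality. Since $0\le\Phi\le\varepsilon$,
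$$\Big|\sum_{k<n}E^0_\vartheta[\Phi\zeta_k]\Big|\le C\varepsilon\sqrt n\le C\sqrt\varepsilon. \tag{2.14}$$

Fix $k$ with $n\le k<N$, and construct a second process $X'$ with law $P^0_\vartheta$ as follows. It equals $X$ on $[0,k]$. On $[k,k+1]$ it uses independent noise. From time $k+1$ it is coupled with $X$ as in Lemma 2.5(iii). Outside a negligible event, the two processes agree from time $k'=k+m+1$ onwards. We mark quantities computed from $X'$ with a prime.

Given both paths up to time $k+1$, the conditional mean of $\Phi'$ depends only on $(X'_t)_{t\le k+1}$. Given this last path, $\zeta_k$ has mean zero. Hence $E[\Phi'\zeta_k]=0$. Splitting according to whether $|\zeta_k|\le N^\eta$, we obtain
$$|E^0_\vartheta[\Phi\zeta_k]|=|E[(\Phi-\Phi')\zeta_k]|\le N^\eta E|\Phi-\Phi'|+\text{negligible}. \tag{2.15}$$

Suppose first that $k'\le N$, that the coupling succeeds, and that no event $R_j$ or $R_j'$ with $k\le j<k'$ occurs. We have $\tilde\theta_k=\tilde\theta'_k$, $X_k=X_k'$ and $X_{k'}=X'_{k'}$. The telescoping terms in (2.8) therefore have the same sum along the two paths, and
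$$|\tilde\theta_{k'}-\tilde\theta'_{k'}|\le\sum_{j=k}^{k'-1}\big(|\xi_j^-|+D_j+|(\xi_j^-)'|+D_j'\big).$$
After time $k'$, both recursions apply the same nonexpansive maps. The right-hand side thus also bounds $|\Phi-\Phi'|$.

Suppose next that $k'>N$, which happens for at most $m$ values of $k$. If no event $R_j$ or $R_j'$ with $k\le j<N$ occurs, the first bound in (2.8) gives $|\Phi-\Phi'|\le4m\,\delta_{N/2}$.

In all remaining cases, we use $|\Phi-\Phi'|\le\varepsilon$. Each index $j$ is involved for at most $m+1$ values of $k$, and $X'$ has the same law as $X$. By (2.9)–(2.11), up to a negligible term,
$$\begin{aligned}\sum_{k=n}^{N-1}E|\Phi-\Phi'|&\le2(m+1)\sum_{j=n}^{N-1}\Big(E^0_\vartheta\big[|\xi_j^-|+D_j\big]+\varepsilon P^0_\vartheta(R_j)\Big)+4m^2\delta_{N/2}\\&\le Cm^2\big(N^{-\gamma_0\kappa}+N^{\eta-\gamma_0}+N^{-\gamma}\big).\end{aligned}$$
Since $\eta=\gamma_0\kappa/3$, the last expression is $o(N^{-\eta})$. Together with (2.14) and (2.15), this shows that the integrand in (2.13) tends to zero uniformly. ∎

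**Remark 2.11.** Some restriction on $U_k(\cdot,\omega)$ is necessary. An arbitrary Borel recursion can display the MLE in the leading digits of $\hat\theta_k$ and store the sufficient statistics in the remaining digits. The exceptional null set is also necessary, as a constant estimator shows.

## 3. Performance of three online estimators

In this section, we show that Theorem 2.10 is sharp. Let
$$\beta_t=\frac{\log(e+t)}{e+t},\qquad I_k=\int_k^{k+1}X_t^2\,dt,$$
and define the confidence interval
$$J_k=\Big\{u:\ \Big|uI_k+\int_k^{k+1}X_t\,dX_t^c\Big|\le\log(e+k)\sqrt{1+I_k}\Big\}.$$
We set $J_k=\mathbb R$ on the null event $I_k=0$. To *project* means to replace the estimate, at each time $k+1$, by the nearest point of $J_k$. We consider three nonexpansive online estimators.

- **(E1)** Equation (1.2) with $H(t,x)=\dfrac{\beta_tx}{1+x^2}+\dfrac{x}{(1+t)^{2\gamma_\alpha}+x^2}$, without projection.
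- **(E2)** Equation (1.2) with $H(t,x)=\dfrac{\beta_tx}{1+x^2}$, with projection.
- **(E3)** Projection only, that is, $H=0$.

For (E1), the pair $(X,\hat\theta)$ is Markov in continuous time, but the gain uses $\alpha$. Estimators (E2) and (E3) use no information on the jumps, and the pair is Markov at integer times.

The ingredients are classical. Normalised gains go back to Nagumo and Noda (1967). Projection onto the parameters compatible with the latest observation is the set-membership update; see Gollamudi et al. (1998). Cover (1969) already used rare, highly informative observations to compensate for limited memory.

### 3.1. Pathwise bounds

From now on $\theta>0$ is fixed, and constants may depend on it.

**Lemma 3.1.** Statements (i) and (ii) hold almost surely under both $P_\theta$ and $P_\theta^0$. Statement (iii) holds almost surely under $P_\theta$.

(i) Let $W$ be a continuous local martingale with $\langle W\rangle_t\le t^p$ for all large $t$, where $p\ge2$ is a constant. For all large $t$ and all $s\le t$,
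$$|W_t-W_s|\le(\log t)\big(\langle W\rangle_t-\langle W\rangle_s+t^{-2}\big)^{1/2}.$$

(ii) There is a constant $c>0$ such that $\int_{t/2}^tX_s^2/(1+X_s^2)\,ds\ge ct$ for all large $t$.

(iii) Let $y_n\ge1$ be deterministic, with $\tau_n:=y_n^\alpha(\log n)^3\le n/2$ for large $n$. For all large $n$, the interval $[n-\tau_n,n]$ contains at least $(\log n)^2$ intervals $[k,k+1]$ in each of which $|X|\ge y_n$ for a time at least $1/3$.

The proof is in Appendix A.4.

By Lemma 2.5(i) and the Borel–Cantelli lemma, $\int_0^tX_s^2\,ds$ grows at most polynomially. Also,
$$\theta I_k+\int_k^{k+1}X_t\,dX^c_t=\int_k^{k+1}X_t\,dB_t.$$
Lemma 3.1(i) therefore gives $\theta\in J_k$ for all large $k$. Write $e_t=\hat\theta_t-\theta$. For all large $k$, the projection at time $k+1$ multiplies the error by a factor $\lambda_{k+1}\in[0,1]$, and afterwards
$$|e_{k+1}|\le2\log(e+k)\,\frac{\sqrt{1+I_k}}{I_k}. \tag{3.1}$$
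Between projections, $de_t=-e_t\,dA_t-dW_t$, where
$$A_t=\int_0^tH(s,X_s)X_s\,ds,\qquad W_t=\int_0^tH(s,X_s)\,dB_s.$$

**Lemma 3.2.** Consider (E1) or (E2), under either law. Almost surely, for all large $t$ and all $s\in[t/3,t]$,
$$|e_t|\le\exp\big(-(A_t-A_s)\big)\,|e_s|+C(\log t)^2\Big(\frac{\sqrt{t-s}}{t}+t^{-\gamma_\alpha}\Big). \tag{3.2}$$

**Proof.** Both gains are bounded and satisfy $H(r,x)^2\le2\beta_r^2+2(1+r)^{-2\gamma_\alpha}xH(r,x)$. By Lemma 3.1(i),
$$|W_t-W_r|\le w\,(1+A_t-A_r)\quad\text{for }s\le r\le t,\qquad w=C(\log t)^2\Big(\frac{\sqrt{t-s}}t+t^{-\gamma_\alpha}\Big).$$
Put $\varphi_r=\exp(-(A_t-A_r))\prod_{r<k\le t}\lambda_k$, with $\lambda_k=1$ for (E1). This function is nondecreasing and right-continuous, and $\varphi_t=1$. Variation of constants and a pathwise integration by parts give
$$e_t=\varphi_se_s-\varphi_s(W_t-W_s)-\int_{(s,t]}(W_t-W_r)\,d\varphi_r.$$
Now $A_t-A_r\le-\log\varphi_r$, and $1-\log x$ is decreasing. The last two terms are therefore bounded in total by $w\int_0^1(1-\log x)\,dx=2w$. ∎

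### 3.2. Rates of convergence

**Theorem 3.3. Matching upper bounds.** Assume Conditions 2.1 and 2.2. For every $\theta>0$ and every initial estimate, the following hold as $t\to\infty$.

(i) For (E1) and (E2), $|\hat\theta_t-\theta|=O\big(t^{-1/2}(\log t)^2\big)$ almost surely under $P^0_\theta$.

(ii) For (E1) and (E2), $|\hat\theta_t-\theta|=O\big(t^{-2/(2+\alpha)}(\log t)^4\big)$ almost surely under $P_\theta$.

(iii) For (E3), $|\hat\theta_t-\theta|=O\big(t^{-1/\alpha}(\log t)^{1+3/\alpha}\big)$ almost surely under $P_\theta$.

**Proof.** (i) By Lemma 3.1(ii), $A_t-A_{t/2}\ge ct\beta_t\to\infty$. Since $\gamma_\alpha>1/2$, inequality (3.2) gives
$$|e_t|\le\tfrac14|e_{t/2}|+Ct^{-1/2}(\log t)^2$$
for all large $t$. Iteration proves (i). The argument also applies under $P_\theta$, so the error is bounded under that law too.

(ii) Let $n=\lfloor t\rfloor$, and apply Lemma 3.1(iii) with $y_n=(1+n)^{\gamma_\alpha}$. This is allowed because $\alpha\gamma_\alpha<1$. Since $\alpha\gamma_\alpha/2-1=-\gamma_\alpha$, the second term in (3.2) is $O(t^{-\gamma_\alpha}(\log t)^{7/2})$ for every $s\in[n-\tau_n,t]$.

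For (E1), take $s=n-\tau_n$. We have $xH(r,x)\ge1/2$ whenever $|x|\ge y_n$ and $r\le n$. Hence $A_t-A_s\ge(\log n)^2/6$, and the first term in (3.2) decays faster than every power of $t$.

For (E2), take $s=k+1$, where $[k,k+1]$ is one of the intervals in Lemma 3.1(iii). Then $I_k\ge y_n^2/3$, and (3.1) gives $|e_s|\le Ct^{-\gamma_\alpha}\log t$.

(iii) For (E3), $|e_t|$ is eventually nonincreasing. Apply Lemma 3.1(iii) with $y_n^\alpha=n/(2(\log n)^3)$. Then (3.1) gives $|e_t|\le C(\log t)/y_n$. ∎

Theorems 2.10 and 3.3 together determine all attainable pairs of exponents.

**Corollary 3.4.** Assume Conditions 2.1 and 2.2, and let $\gamma,\gamma_0\ge0$. There is a nonexpansive online estimator with $\Gamma\ge\gamma$ and $\Gamma_0\ge\gamma_0$ on a set of positive Lebesgue measure if and only if
$$\Big(\gamma\le\frac2{2+\alpha}\ \text{ and }\ \gamma_0\le\frac12\Big)\qquad\text{or}\qquad\Big(\gamma\le\frac1\alpha\ \text{ and }\ \gamma_0=0\Big).$$
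In the first case (E2) achieves this for every $\theta>0$, and in the second case (E3) does.

One additional state variable removes the trade-off. The MLE $-\int_0^tX_s\,dX_s^c\big/\int_0^tX_s^2\,ds$ can be updated from its current value and $\int_0^tX_s^2\,ds$. By Lemma 3.1(i), its error is $O\big((\log t)(\int_0^tX_s^2\,ds)^{-1/2}\big)$. Parts (ii) and (iii) of that lemma then give the exponents $1/2$ and $1/\alpha$ at once.

### 3.3. Deterministic learning rates

Last, we show that the filtered SGDCT cannot match (E1) and (E2) through the choice of a nonincreasing learning rate with infinite integral.

**Proposition 3.5.** Let $\hat\theta$ solve (1.2) with $H(t,x)=\beta_tx$, where $\beta$ is now any positive nonincreasing function with $\int_0^\infty\beta_t\,dt=\infty$. For every $\gamma>1/2$, the event that $|\hat\theta_t-\theta|\le t^{-\gamma}$ for all large real $t$ has probability zero under both $P_\theta$ and $P_\theta^0$.

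**Proof.** Choose $\eta>0$ with $1+2\eta<2\gamma$. There are arbitrarily large $t$ with $\beta_t\ge t^{-1-\eta}$. For such $t$, put
$$\delta=(t/2)^{-\gamma},\qquad\sigma=t\wedge\inf\{s\ge t/2:|e_s|>\delta\}.$$
By Itô's formula, $e_s^2$ has drift $\beta_sX_s^2(\beta_s-2e_s^2)$. For large $t$, this is at least $\frac12t^{-2-2\eta}X_s^2$ on $[t/2,\sigma)$. Localisation gives
$$E\int_{t/2}^\sigma X_s^2\,ds\le2t^{2+2\eta}\delta^2=o(t).$$
By Markov's inequality and Lemma 3.1(ii), the probability that $\sigma=t$ tends to zero along these values of $t$. On the event in the statement, however, $\sigma=t$ for all large $t$. ∎

## 4. Conclusions and future research

We determined the almost sure rate exponents that a nonexpansive online estimator can attain in model (1.1) under a heavy-tailed Lévy measure and a light-tailed thinning of it. A state-dependent gain improves the heavy-tail exponent of the filtered SGDCT to $2/(2+\alpha)$, while keeping the Markov property and the exponent $1/2$ under light tails. Any further improvement within the class destroys polynomial convergence under light tails for almost every drift concerned. In a control problem where the tails of the jumps are uncertain, this is a reason to include the observed information in the state.

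Several questions remain open. The lower bound identifies the exponent but not the logarithmic factors, and it does not address rates in probability or in mean square. Its proof uses the order of the real line, so vector parameters require a new argument. It would also be interesting to treat batches of growing length, which interpolate between online and offline estimation.

## Appendix A

### A.1 Proof of Lemma 2.5

Write $X_t=x_0e^{-\theta t}+G_t+Z_t$, where
$$G_t=\int_0^te^{-\theta(t-s)}\,dB_s,\qquad Z_t=\sum_{s\le t}e^{-\theta(t-s)}\Delta L_s.$$

(i) The supremum of $|G|$ over $[k,k+1]$ has moments of all orders, bounded uniformly in $k$ and $\theta$. Moreover,
$$\sup_{k\le t\le k+1}|Z_t|\le C\sum_{j=0}^ke^{-\theta_-(k-j)}V_j,\qquad V_j=\sum_{j<s\le j+1}|\Delta L_s|.$$
The $V_j$ are identically distributed. Under $\nu$, we have $E[V_j^a]\le\int|z|^a\,\nu(dz)<\infty$, and the claim follows from subadditivity of $x\mapsto x^a$. Under $\nu_0$, the $V_j$ have all moments, and we use Minkowski's inequality.

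(ii) The first two terms of $X$ contribute $O(T)$ in mean, and $T\le T^{2/\alpha}$. Let $y=KT^{1/\alpha}$ with $K\ge1$. The probability of a jump larger than $y$ in $[0,T]$ is at most $c_2K^{-\alpha}$. Let $Z^y$ be $Z$ with such jumps removed. Since $\nu$ is finite, the Cauchy–Schwarz inequality gives
$$E[(Z_t^y)^2]\le\frac1{2\theta}\int_{|z|\le y}z^2\,\nu(dz)+\frac1{\theta^2}\Big(\int_{|z|\le y}|z|\,\nu(dz)\Big)^2\le C\int_{|z|\le y}z^2\,\nu(dz)\le Cy^{2-\alpha}.$$
Hence $E\int_0^T(Z_t^y)^2\,dt\le CK^{2-\alpha}T^{2/\alpha}$. Tightness follows by choosing $K$ large and applying Markov's inequality.

(iii) We use the reflection coupling of Lindvall and Rogers (1986). Give both copies the same jumps. Give them opposite Brownian increments until they meet, and equal increments afterwards. Before the meeting time, their difference is
$$e^{-\theta t}\Big(x-x'+2\int_0^te^{\theta s}\,dB_s\Big).$$
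The martingale in brackets is a Brownian motion run for the time $v_t=2(e^{2\theta t}-1)/\theta$. By the reflection principle, it avoids zero up to time $t$ with probability at most $|x-x'|/\sqrt{v_t}$. For $t\ge1$, this is at most $C|x-x'|e^{-\theta_-t}$. ∎

### A.2 Proof of Lemma 2.7

We first change the Lévy measure at the fixed parameter $v$. Since $\nu_0\le\nu$, a process with law $P_v$ can be written as $X^0+Y$. Here, $X^0$ has law $P_v^0$, and $Y$ is an independent solution of $dY_t=-vY_t\,dt+dL'_t$ with $Y_0=0$, where $L'$ is compound Poisson with Lévy measure $\nu-\nu_0$.

The moment bound on $Z$ in Appendix A.1 also applies to $Y$. Thus, for some constant $K$, the event
$$\Omega_k=\{|Y_{k-1}|\le K,\ \ L'\text{ has no jump in }(k-1,k+1]\}$$
has probability at least $c>0$, uniformly in $k$ and $v$.

Fix a path of $Y$ in $\Omega_k$. For $t\in[k,k+1]$,
$$Y_t=\int_0^te^{-v(t-s)}h_s\,ds,\qquad h_s=Y_{k-1}\,e^{-v(s-k+1)}\,\mathbf 1_{[k-1,k]}(s).$$
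The $k$-th batch of $X^0+Y$ is therefore obtained from that of $X^0$ by adding the drift $h$ to the Brownian motion, and $\|h\|_{L^2}\le K$. The Cameron–Martin formula and Hölder's inequality give
$$E_v^0[y(\omega_k)]\le e^{K^2/(2(q-1))}\Big(E\big[y(\omega_k(X^0+Y))^q\,\big|\,Y\big]\Big)^{1/q}\qquad\text{on }\Omega_k.$$
Raise both sides to the power $q$ and integrate over $\Omega_k$ to obtain
$$E_v^0[y(\omega_k)]\le C_q\big(E_v[y(\omega_k)^q]\big)^{1/q}. \tag{A.1}$$

We now change the parameter under $\nu_0$. By (2.3), the laws of $\omega_k$ and $\omega_m$ are at negligible distance, under both $P^0_\vartheta$ and $P^0_v$. Let $\Lambda$ be the density of $P_v^0$ with respect to $P^0_\vartheta$ on $[0,m+1]$. By (2.2), Lemma 2.5(i) and the Burkholder–Davis–Gundy inequality,
$$\|\log\Lambda\|_{L^p(P^0_\vartheta)}\le C_p\,mM^{-\eta}\qquad\text{for every }p\ge2.$$
Hence $P^0_\vartheta(\Lambda<1/2)$ is negligible. It follows that
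$$E^0_\vartheta[y(\omega_k)]\le2E^0_v[y(\omega_k)]+\epsilon_M\|y\|_\infty$$
with $\epsilon_M$ negligible. Combine this with (A.1). ∎

### A.3 Proof of Lemma 2.8

We use a stopping argument in the style of Hoffmann-Jørgensen (1974). Write $S_{i,j}=\sum_{k=i}^{j-1}y_k(\omega_k)$.

If $|S_{i,j}|>m+1$ for some $j\le l'$, then $j>i+m$ and $|S_{i+m,j}|>1$. The event that $|S_{i+m,j}|>1$ for some $j\in(i+m,l']$ depends only on the path from time $i+m$ onwards. By assumption, its probability is at most $1/3$. Thus (2.3) and the Markov property give, for large $M$,
$$P_\theta\Big(\max_{i\le j\le l'}|S_{i,j}|>m+1\ \Big|\ \mathcal F_i\Big)\le\frac12\qquad\text{on }\{|X_i|\le\rho_M\}. \tag{A.2}$$

Let $\sigma_0=l$. Let $\sigma_{p+1}$ be the first $j\in(\sigma_p,l']$ with $|S_{\sigma_p,j}|>m+1$, and set $\sigma_{p+1}=\infty$ if there is none. Put $\Omega=\{\max_{k\le2M}|X_k|\le\rho_M\}$. Applying (A.2) at the successive stopping times gives
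$$P_\theta(\{\sigma_p<\infty\}\cap\Omega)\le P_\theta\big(\sigma_p<\infty,\ |X_{\sigma_i}|\le\rho_M\text{ for all }i<p\big)\le2^{-p}.$$
If $\sigma_p=\infty$, then $|S_{l,l'}|\le p(m+2)$. Hence $E_\theta[S_{l,l'}^2\mathbf 1_\Omega]\le Cm^2$. The complement of $\Omega$ has negligible probability and $|S_{l,l'}|\le M$, which completes the proof. ∎

### A.4 Proof of Lemma 3.1

(i) By the Dambis–Dubins–Schwarz theorem, $W_t-W_0=w(\langle W\rangle_t)$ for a Brownian motion $w$. Place a grid of mesh $n^{-p}$ on $[0,n^p]$. Apply the Gaussian tail bound to the increments between all pairs of grid points and to the oscillation in each cell. There are polynomially many such events. By the Borel–Cantelli lemma, for all large $n$,
$$|w(a)-w(a')|\le C_p\sqrt{\log n}\,\big(|a-a'|+n^{-p}\big)^{1/2}\qquad\text{for all }a,a'\in[0,n^p].$$
Now take $n=\lceil t\rceil$.

(ii) Let $s\in[k+1/2,k+1]$. Given $\mathcal F_k$ and the jumps, $X_s$ is Gaussian with variance bounded below. The conditional mean of $\int_k^{k+1}X_s^2/(1+X_s^2)\,ds$ given $\mathcal F_k$ is therefore at least a positive constant. The strong law for bounded martingale differences gives the claim.

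(iii) Consider the event that $\sup_{k\le s\le k+1}|B_s-B_k|\le1$ and that $L$ has exactly one jump in $(k,k+1]$, at a time $\sigma$ in the middle third and of size $z$ with $|z|>6e^\theta y_n$. These events are independent for different $k$. By Condition 2.1, each has probability at least $cy_n^{-\alpha}$.

On such an event, put $x=X_ke^{-\theta(\sigma-k)}$. Integration by parts in the Brownian term gives
$$\big|X_s-e^{-\theta(s-\sigma)}\big(x+z\mathbf 1_{\{s\ge\sigma\}}\big)\big|\le2\qquad\text{for }s\in[k,k+1].$$
At least one of $|x|$ and $|x+z|$ is at least $|z|/2$. Hence $|X_s|\ge3y_n-2\ge y_n$ throughout $[k,\sigma)$ or throughout $[\sigma,k+1]$. Both intervals have length at least $1/3$.

The number of these events in $[n-\tau_n,n]$ is binomial with mean at least $c(\log n)^3$. The Chernoff bound and the Borel–Cantelli lemma complete the proof. ∎
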